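# The Price of a Link Function in Online Regression with Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In online binary regression a learner assigns probabilities to $T$ labels and competes with the experts $p(\langle \mathbf w|\mathbf x\rangle)$, $\mathbf w\in\mathbb R^d$, where $p$ is a link function. We ask how much the minimax regret can change when $p$ is replaced by another link $q$ and the features stay the same.

We answer this question for log-concave links satisfying a mild growth condition. The largest change, over all horizons and all feature sequences, is $d\log\lambda+O(d)$. Here $\lambda$ is the least factor by which $q$ must be stretched to cover the tails of $p$ down to probability about $e^{-d}$. In particular, logistic regret can exceed probit regret by $\frac d2\log d+O(d)$ and by no more, while probit regret never exceeds logistic regret by more than $O(d)$. For symmetric links we also find the order of the gap at every finite horizon. The proofs combine a randomized Kac–Rice formula with the Venetian blind construction of geometric measure theory.

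## 1. Introduction

In online learning, labels are revealed one at a time and each must be forecast before it is seen. The learner is judged by its regret, the amount by which its total loss exceeds that of the best expert in a given class. The smallest regret that can be guaranteed measures the complexity of the class.

We study the *fixed design* game, in which the features $\mathbf x^T=(\mathbf x_1,\dots,\mathbf x_T)$, $\mathbf x_t\in\mathbb R^d$, are known beforehand. The expert $\mathbf w\in\mathbb R^d$ gives the label $y_t=1$ probability $p(\langle\mathbf w|\mathbf x_t\rangle)$, and $y_t=-1$ the remaining probability. Let $P_p(y^T|\mathbf w)$ be the product of these probabilities. A strategy of the learner is a distribution $Q$ on $\{-1,1\}^T$, and the minimax regret under logarithmic loss is

$$r_p(\mathbf x^T)=\min_Q\max_{y^T}\log\frac{\sup_{\mathbf w}P_p(y^T|\mathbf w)}{Q(y^T)}.\tag{1}$$

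Heidari et al. study (1) for a general link $p$. They give an expansion with main terms $\frac d2\log\frac{T}{2\pi}+C_d(p,\mathbf x^T)$, in which the link enters only through the "discrepancy" $C_d$. How strongly can the regret, or the discrepancy, depend on the link? To make this precise, we define the *link gaps*

$$\Delta_{p,q}(d,T)=\sup_{\mathbf x^T}\big[r_p(\mathbf x^T)-r_q(\mathbf x^T)\big],\qquad \Delta_{p,q}(d)=\sup_T\Delta_{p,q}(d,T).\tag{2}$$

It is not evident that $\Delta_{p,q}(d)$ is finite. On the other hand, the logistic and probit curves nearly coincide after rescaling, which suggests a gap of a constant per parameter. We show that the gap is always finite, but that for these two links it is superlinear in $d$.

**Main Contribution.** Theorem 2 determines $\Delta_{p,q}(d)$ up to $O(d)$ in terms of the tail quantiles of the two links. Theorem 3 treats symmetric links at a given horizon, where only tail probabilities above roughly $\max\{e^{-d},d/T\}$ matter.

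The main difficulty is to construct designs that attain the gap. We first replace the regret by the logarithm of a volume integral over the weights. We then show that a single extra feature coordinate can concentrate this integral near any prescribed line through the origin.

**Related Work.** The regret (1) is the logarithm of the sum introduced by Shtarkov (1987). Its asymptotic connection with Fisher volume goes back to Rissanen (1996). Dowty (2014) bounded the logistic Fisher volume through the Cauchy–Binet formula, which we also use. Chen et al. (2008) studied the Jeffreys prior under the standard links.

For unbounded weights and arbitrary designs, Qian et al. (2024) proved logistic regret $O(d\log T)$. Chardon et al. (2026) obtained the bound $d\log(eT/d)$ and showed that its order is sharp. Drmota et al. (2026a) found a phase transition as the weight radius $R$ grows. The closest result is that of Drmota et al. (2026b). For fixed $d\ge2$, features uniform in a ball and $R=O(T/\log^{4.5}T)$, they show that the logistic and probit links both have expected regret $\frac d2\log T+\frac{d-2}2\log R+O(\log\log T)$. For the logistic–probit gap, these works give the upper bound $d\log(eT/d)$. We know of no earlier bound independent of $T$, and no earlier lower bound superlinear in $d$.

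Our volume estimate starts from the idea of Lemma 1 in Heidari et al., which is to integrate over the zeros of the score. This is a formula of Kac–Rice type (see Azaïs and Wschebor, 2009). We need estimates that are uniform in the design, so we randomize the score, and we do not use their expansion. Our designs adapt the iterated Venetian blinds behind the "digital sundial" theorem of Falconer (1986).

## 2. Main Results

We first fix the notation, then give the general result with examples, and finally turn to finite horizons.

### 2.1. Problem Formulation

By Shtarkov (1987),

$$r_p(\mathbf x^T)=\log S_p,\qquad S_p=\sum_{y^T}\sup_{\mathbf w\in\mathbb R^d}P_p(y^T|\mathbf w).\tag{3}$$

Invertible linear maps of the features do not change $S_p$, so requiring $\|\mathbf x_t\|\le1$ would not affect (2). Appending zero vectors does not change $S_p$ either. Hence $\Delta_{p,q}(d,T)$ is nonnegative and nondecreasing in $T$. A design of rank $d'<d$ can be regarded as a spanning design in $\mathbb R^{d'}$.

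Write $\nu_p=p(1-p)$. We assume that both links satisfy the following hypothesis.

**(H)** The function $p:\mathbb R\to(0,1)$ is $C^2$, both $-\log p$ and $-\log(1-p)$ are convex, and $0<p'\le C\nu_p^{2/3}$.

The upper bound on $p'$ is weaker than the boundedness of derivatives assumed by Heidari et al. The logistic, probit and complementary log-log links all satisfy (H). Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on the links.

Let $u=\log(p/(1-p))$. Then

$$u'\ge p'(0),\qquad |u''|\le (u')^2,\qquad c\,\nu_p\le \nu_p\,(u')^2\le C\nu_p^{1/3}.\tag{4}$$

Indeed, $u'=p'/p+p'/(1-p)$, where the first term is nonincreasing and the second is nondecreasing. The two convexity conditions are equivalent to $-(1-p)(u')^2\le u''\le p\,(u')^2$. The last claim follows from the first and from $u'=p'/\nu_p$.

We describe the tails of $p$ by

$$\varphi_p(s)=\max\Big\{0,\log\frac{\nu_p(0)}{\nu_p(s)}\Big\},\qquad\text{so that}\quad \nu_p(0)e^{-\varphi_p}\le\nu_p\le e^{-\varphi_p}/4.\tag{5}$$

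This function is convex, vanishes at $0$, and by (4) grows at least linearly at both ends. In particular,

$$\varphi_p(\tau s)\le\tau\varphi_p(s)\quad(0\le\tau\le1),\qquad \varphi_p(\tau s)\ge\tau\varphi_p(s)\quad(\tau\ge1).\tag{6}$$

Consider the intervals $\mathcal I_p(k)=\{s:\varphi_p(s)\le k\}$. For $L\ge1$ define the *stretch factor*

$$\lambda_{p,q}(L)=\min\big\{|\lambda|:\ |\lambda|\ge1,\ \ \mathcal I_p(k)\subseteq\lambda\,\mathcal I_q(k)\text{ for all }k\in[1,L]\big\}.\tag{7}$$

Negative $\lambda$ are allowed because a link and its mirror image $1-p(-s)$ have the same regret. By (6), $\lambda_{p,q}(L)\le CL$. If $\lambda$ attains (7), then

$$\varphi_p(s)\le L\quad\Longrightarrow\quad\varphi_q(s/\lambda)\le1+\varphi_p(s).\tag{8}$$

### 2.2. General Result

Put $v_t=\langle\mathbf w|\mathbf x_t\rangle$. For a function $f\ge0$ let

$$D(f)=\det\Big(\sum_t f(v_t)\,\mathbf x_t\otimes\mathbf x_t\Big)=\sum_{|I|=d}(\det X_I)^2\prod_{t\in I}f(v_t),\qquad V(f)=\int_{\mathbb R^d}\sqrt{D(f)}\,d\mathbf w.\tag{9}$$

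Here $X_I$ has rows $\mathbf x_t$, $t\in I$, and the second equality is the Cauchy–Binet formula. The square root of a term with $\det X_I\ne0$ has integral $\|\sqrt f\|_1^d$. The functional $V$ is monotone in $f$, and

$$V(af)=a^{d/2}V(f)\quad(a>0),\qquad V\big(f(\cdot/a)\big)=|a|^dV(f)\quad(a\ne0).\tag{10}$$

Set $V_p=V(e^{-\varphi_p})$. By (6) and (10), for every $\tau>0$,

$$V(e^{-\tau\varphi_p})\text{ lies between }V_p\text{ and }\tau^{-d}V_p.\tag{11}$$

The following tool is proved in Appendix A.

**Lemma 1** *Under (H), every design spanning $\mathbb R^d$ satisfies $c^dV_p\le S_p\le C^dV_p$.*

Our main result is proved in Section 3.

**Theorem 2** *Let $p$ and $q$ satisfy (H). Then for all $d\ge1$,*

$$\Delta_{p,q}(d)=d\log\lambda_{p,q}(d)+O(d).\tag{12}$$

**Example 1 (Standard Links)** Up to constant factors, $\mathcal I_p(k)$ is $[-k,k]$ for the logistic link and $[-\sqrt k,\sqrt k]$ for the probit link. For the complementary log-log link $1-\exp(-e^s)$ it is $[-k,\log(1+k)]$. For $d\ge3$ we obtain the following values of $\Delta_{p,q}(d)$, up to $O(d)$.

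| | $q$ logistic | $q$ probit | $q$ cloglog |
|---|---|---|---|
| $p$ logistic | $0$ | $\frac d2\log d$ | $d\log d-d\log\log d$ |
| $p$ probit | $0$ | $0$ | $\frac d2\log d-d\log\log d$ |
| $p$ cloglog | $0$ | $\frac d2\log d$ | $0$ |

**Example 2 (The Hardest Link)** By (6), $\mathcal I_p(k)\subseteq[-Ck,Ck]$ for $k\ge1$. Hence every link satisfying (H) has $r_p(\mathbf x^T)\le r_{\rm logistic}(\mathbf x^T)+O(d)$ on every design. Since $\lambda_{p,q}(d)\le Cd$, no two such links have a gap above $d\log d+O(d)$.

Theorem 2 also answers the question about the discrepancy. For a spanning design, the discrepancy is by definition $C_d(p,\mathbf x^T)=\log V(\nu_p(u')^2)-\frac d2\log T$. By (4), (5) and (11), the first term equals $\log V_p+O(d)$. The proof in Section 3 therefore shows that the supremum of $C_d(p,\mathbf x^T)-C_d(q,\mathbf x^T)$ is also given by (12).

### 2.3. The Gap at a Finite Horizon

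The designs constructed for Theorem 2 are extremely long. The next result, proved in Appendix B, shows that superlinear gaps appear much earlier. We call $p$ *symmetric* if $p(-s)=1-p(s)$.

**Theorem 3** *Let $p$ and $q$ be symmetric and satisfy (H). For $T\ge d$ put $L=\min\{d,\log(eT/d)\}$ and $\lambda=\lambda_{p,q}(L)$. Then*

$$\frac d2\log\frac{\lambda}{\log(e\lambda)}-O(d)\ \le\ \Delta_{p,q}(d,T)\ \le\ d\log\lambda+O(d).\tag{13}$$

**Example 3 (Logistic versus Probit)** Here $\lambda=\Theta(\sqrt L)$, so $d+\Delta_{p,q}(d,T)=\Theta(d\log(eL))$. As $d\to\infty$, the gap is $O(d)$ for $T=O(d)$. It is $\Theta(d\log\log d)$ for $T=d^2$, and $\Theta(d\log d)$ for $T\ge e^{\sqrt d}$.

The leading terms in (13) differ by a factor of two. We have not determined the sharp constant at finite horizons.

## 3. Proof of Theorem 2

Let $\gamma_d$ be the supremum of $V_p/V_q$ over all designs spanning $\mathbb R^d$. By Lemma 1 and the monotonicity of $d\log\lambda_{p,q}(d)$, it suffices to show that

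$$\big(c\lambda_{p,q}(d)\big)^d\le\gamma_d\le\big(C\lambda_{p,q}(d)\big)^d .$$

We first prove the upper bound. For the lower bound we construct a sundial, use it to localize the volume near a line, and then choose the line.

**Upper Bound.** Let $\lambda$ attain (7) for $L=d$. Given $s_1,\dots,s_d\in\mathbb R$, choose the integer $j\ge1$ with $(j-1)d\le\sum_i\varphi_p(s_i)<jd$. By (6), $\sum_i\varphi_p(s_i/j)\le d$. Then (8) gives $\sum_i\varphi_q(s_i/(j\lambda))\le2d$. Hence, for all $s_1,\dots,s_d$,

$$\prod_ie^{-\varphi_p(s_i)}\le\sum_{j\ge1}e^{(3-j)d}\prod_ie^{-\varphi_q(s_i/(j\lambda))}.$$

Apply this to every term of (9). Subadditivity of the square root and (10) give

$$V_p\le\sum_{j\ge1}\big(je^{(3-j)/2}|\lambda|\big)^dV_q\le(C|\lambda|)^dV_q .$$

**A Sundial.** For $n\ge2$ define the cones $\mathcal K(a)=\{\mathbf w\in\mathbb R^n:\max_{j\ge2}|w_j|\le a|w_1|\}$. We need a random vector whose projections are spread out for directions in $\mathcal K(1/2)$, but occupy very small sets for directions outside $\mathcal K(1)$.

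**Lemma 4** *Let $1/\eta\ge2$ be an integer. There is a bounded random vector $\mathbf b\in\mathbb R^n$ such that, whenever $w_1\neq0$, the variable $\langle\mathbf b|\mathbf w\rangle$ has a density $f_{\mathbf w}$, and $H(\mathbf w)=\int\sqrt{f_{\mathbf w}}$ satisfies*

$$e^{-4n}\sqrt{|w_1|}\,\mathbb 1_{\mathcal K(1/2)}(\mathbf w)\le H(\mathbf w)\le\sqrt{|w_1|}\,\mathbb 1_{\mathcal K(1)}(\mathbf w)+\sqrt{2\eta\|\mathbf w\|_\infty}.\tag{14}$$

It is essential that the lower bound does not depend on $\eta$.

**Proof** For $j=2,\dots,n$ in turn, move through the points $\mathbf e_1+s\mathbf e_j$, with $s$ going from $0$ to $1$, then to $-1$, and back to $0$, in steps of $\eta$. This gives a path $\mathbf a_0,\dots,\mathbf a_K$ with $K=4(n-1)/\eta$ and $\mathbf a_0=\mathbf a_K=\mathbf e_1$.

Put $\varepsilon_0=1$, $N_k=K/\varepsilon_k$ and $\varepsilon_{k+1}=\varepsilon_k/N_k$. Take independent variables $U_k$ uniform on $\{0,1/N_k,\dots,1-1/N_k\}$ and $U$ uniform on $[0,1]$. Define

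$$\mathbf b_k=\sum_{i<k}\varepsilon_iU_i\mathbf a_i+\varepsilon_kU\mathbf a_k,\qquad\mathbf b=\mathbf b_K .$$

Each step replaces a segment by many short, slightly turned segments. The last summand ensures that $f_{\mathbf w}$ exists when $w_1\ne0$.

We begin with the upper bound. For any $k\le K$, the sum of the first $k$ terms of $\langle\mathbf b|\mathbf w\rangle$ takes at most $1/\varepsilon_k$ values. The remaining sum lies in an interval of length

$$\sum_{i\ge k}\varepsilon_i|\langle\mathbf a_i|\mathbf w\rangle|\le\varepsilon_k\big(|\langle\mathbf a_k|\mathbf w\rangle|+4\|\mathbf w\|_\infty/K\big).$$

By Cauchy–Schwarz, $H^2$ is at most the measure of the support of $f_{\mathbf w}$. Therefore

$$H(\mathbf w)^2\le\min_k|\langle\mathbf a_k|\mathbf w\rangle|+\eta\|\mathbf w\|_\infty .$$

The minimum is at most $|w_1|$. If $\mathbf w\notin\mathcal K(1)$, then $w_1+sw_j=0$ for some $j$ and some $|s|<1$, so the minimum is at most $\eta\|\mathbf w\|_\infty$. This proves the upper bound.

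For the lower bound, note that $H(s\mathbf w)=\sqrt{|s|}H(\mathbf w)$. We may thus assume that $w_1=1$ and $|w_j|\le1/2$ for $j\ge2$. Then $m_k=\langle\mathbf a_k|\mathbf w\rangle\ge1/2$ and $|m_{k+1}-m_k|\le\eta/2$. Let $f_k$ be the density of $\langle\mathbf b_k|\mathbf w\rangle$.

Fix $k<K$ and write $N=N_k$ and $\rho=m_{k+1}/m_k\in[1-\eta,1+\eta]$. Both $f_k$ and $f_{k+1}$ are densities of variables $Z+\varepsilon_km_kW$, with the same discrete $Z$ and an independent $W$. For $f_k$ the variable $W$ is uniform on $[0,1]$. For $f_{k+1}$ it has density

$$\beta=\rho^{-1}\sum_{i=0}^{N-1}\mathbb 1_{[i/N,\,(i+\rho)/N]} .$$

Extending this sum to all integers gives a majorant of $\beta$ with period $1/N$. Its mean square is $1/\rho$ if $\rho\le1$, and $(3\rho-2)/\rho^2$ if $\rho\ge1$. Both values are at most $1+2\eta$.

The product $\beta(z)\beta(z+s)$ vanishes outside an interval of length $(1-|s|)_++1/N$. We enlarge this interval to a whole number of periods and apply Cauchy–Schwarz:

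$$\int\beta(z)\beta(z+s)\,dz\le(1+2\eta)\big((1-|s|)_++2/N\big).$$

The same integral for the uniform density equals $(1-|s|)_+$. Substitute $s=(Z-Z')/(\varepsilon_km_k)$, where $Z'$ is an independent copy of $Z$, take expectations, and divide by $\varepsilon_km_k$. Since $N\varepsilon_km_k\ge K/2$, we obtain

$$\|f_{k+1}\|_2^2\le(1+2\eta)\big(\|f_k\|_2^2+4/K\big).$$

As $\|f_0\|_2=1$, it follows that $\|f_K\|_2^2\le5e^{2\eta K}\le e^{8n}$. Hölder's inequality gives $1=\int f_K\le H^{2/3}\|f_K\|_2^{2/3}$, so $H\ge e^{-4n}$. ■

**Localization.** Let $d\ge3$, $n=d-1$ and $g_p=e^{-\varphi_p/2}$. This function is continuous, at most $1$, and decays at least exponentially. For $\boldsymbol\theta\in\mathbb R^n$ put

$$J_p(\boldsymbol\theta)=\int_{\mathbb R}|s|^{n-1/2}\prod_{i=1}^ng_p(s\theta_i)\,ds .$$

**Lemma 5** *If $\theta_1\ne0$, then $\gamma_d\ge c^dJ_p(\boldsymbol\theta)/J_q(\boldsymbol\theta)$.*

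**Proof** Fix a basis $\mathbf z_1,\dots,\mathbf z_n$ of $\mathbb R^n$. For a bounded random vector $\mathbf b\in\mathbb R^n$ define

$$G_p(\mathbf w)=\prod_ig_p(\langle\mathbf z_i|\mathbf w\rangle),\qquad F_p(\mathbf w)=\int_{\mathbb R}\sqrt{\mathbb E\,g_p^2(s+\langle\mathbf b|\mathbf w\rangle)}\,ds .$$

We claim that

$$\int G_pF_p\le\gamma_d\int G_qF_q .\tag{15}$$

Suppose first that $\mathbf b$ is uniform on a list $\mathbf b^{(1)},\dots,\mathbf b^{(m)}$, with repetitions allowed. Take the design in $\mathbb R^{n+1}$ consisting of $M$ copies of each $(\mathbf z_i,0)$, together with the vectors $(\mathbf b^{(t)},1)$. At the weight $(\mathbf w,s)$, the terms of (9) that use one copy of every $(\mathbf z_i,0)$ sum to

$$M^n\det(\mathbf z_1,\dots,\mathbf z_n)^2\,G_p(\mathbf w)^2\;m\,\mathbb E\,g_p^2(s+\langle\mathbf b|\mathbf w\rangle).$$

The other nonzero terms fall into groups of equal terms. Each group has at most $M^{n-1}$ members, and the number of groups does not depend on $M$. For fixed vectors, these terms change $V_p$ by at most a constant times $M^{(n-1)/2}$. The same holds for $q$. Hence $V_p/V_q\to\int G_pF_p/\int G_qF_q$ as $M\to\infty$, which proves (15) in this case.

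Every law supported in a ball of radius $B$ is a weak limit of such laws in the same ball. The integrands defining $F_p$ and $F_q$ are bounded by $C\exp(-c(|s|-B\|\mathbf w\|)_+)$, and $G_p,G_q$ decay exponentially. Dominated convergence now gives (15) in general.

Next take $\mathbf b$ from Lemma 4 and apply (15) to $R\mathbf b$, with $R\ge1$. Let $W$ be independent of $\mathbf b$ with density $g_p^2/\|g_p\|_2^2$, and let $f_{\mathbf w,R}$ be the density of $\langle\mathbf b|\mathbf w\rangle-W/R$. The substitution $s=-Rz$ gives

$$R^{-1/2}F_p(\mathbf w)=\|g_p\|_2\int\sqrt{f_{\mathbf w,R}(z)}\,dz .$$

As $R\to\infty$, the densities $f_{\mathbf w,R}$ converge to $f_{\mathbf w}$ in $L^1$. Their second moments are at most a multiple of $1+\|\mathbf w\|^2$, uniformly in $R$. Cauchy–Schwarz with the weight $1+z^2$ controls the tails of the last integral. It shows that this integral tends to $H(\mathbf w)$ and is at most a multiple of $1+\|\mathbf w\|$. The same holds for $q$, so dominated convergence gives

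$$\|g_p\|_2\int G_pH\le\gamma_d\|g_q\|_2\int G_qH .$$

Insert (14) and let $\eta\to0$, keeping the basis fixed. We get

$$e^{-4n}\|g_p\|_2\int_{\mathcal K(1/2)}G_p\sqrt{|w_1|}\,d\mathbf w\le\gamma_d\|g_q\|_2\int_{\mathcal K(1)}G_q\sqrt{|w_1|}\,d\mathbf w .$$

Finally, choose $\mathbf z_1=\theta_1\mathbf e_1$ and $\mathbf z_i=\theta_i\mathbf e_1+\delta\mathbf e_i$ for $i\ge2$, and let $\delta\to0$. The factors $g_p(\theta_1w_1)$ and $g_q(\theta_1w_1)$ provide integrable majorants on the cones. The two integrals tend to $J_p(\boldsymbol\theta)$ and $2^{n-1}J_q(\boldsymbol\theta)$, respectively. ■

**Lower Bound.** Write $\lambda=\lambda_{p,q}(d)$. A design consisting of one basis shows that $\gamma_d\ge c^d$. We may therefore assume that $d\ge3$ and $\mu=\lambda/2>1$.

Neither $\mu$ nor $-\mu$ is admissible in (7). So for each sign $\epsilon$ there are $k_\epsilon\in[1,d]$ and $s_\epsilon\ne0$ with

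$$\varphi_p(s_\epsilon)\le k_\epsilon<\varphi_q(\epsilon s_\epsilon/\mu).$$

Let $\boldsymbol\theta$ consist of $\lceil n/(4k_+)\rceil$ copies of $s_+$, followed by $\lceil n/(4k_-)\rceil$ copies of $s_-$, followed by zeros. This is possible because $2\lceil n/4\rceil\le n$.

We have $\sum_i\varphi_p(\theta_i)\le3d$. Integrating over $0\le s\le1$ and using (6) gives $J_p(\boldsymbol\theta)\ge e^{-3d/2}/d$.

If $s$ has sign $\epsilon$ and $\mu|s|\ge1$, then (6) gives $\varphi_q(ss_\epsilon)\ge\mu|s|k_\epsilon$. Thus $\sum_i\varphi_q(s\theta_i)\ge n(\mu|s|-1)/4$ for every real $s$, and

$$J_q(\boldsymbol\theta)\le2e^{n/8}\,\Gamma(n+1/2)\Big(\frac8{n\mu}\Big)^{n+1/2}\le C^d\lambda^{-(d-1/2)} .$$

Lemma 5 and the bound $\lambda\le Cd$ yield $\gamma_d\ge(c\lambda)^d$. This completes the proof of Theorem 2.

## References

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

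H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

M.-H. Chen, J. G. Ibrahim, and S. Kim. Properties and implementation of Jeffreys's prior in binomial regression models. *J. Amer. Statist. Assoc.*, 103:1659–1664, 2008.

J. G. Dowty. Volumes of logistic regression models with applications to model selection. arXiv:1408.0881, 2014.

M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski. Phase transition of regret for logistic regression with large weights. In *ALT*, PMLR 313, 2026a.

M. Drmota, P. Jacquet, and W. Szpankowski. Sharp minimax regret for general classes with unbounded weights. arXiv:2612.12938, 2026b.

K. J. Falconer. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.*, 53:48–64, 1986.

M. Heidari, P. Jacquet, and W. Szpankowski. Regret for online regression with general log-type losses. Manuscript.

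G. Livshyts, G. Paouris, and P. Pivovarov. On sharp bounds for marginal densities of product measures. arXiv:1507.07949, 2015.

J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory*, 42:40–47, 1996.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):3–17, 1987.

## Appendix A. Proof of Lemma 1

We use the area formula. For a locally Lipschitz map $\mathbf G:\mathbb R^d\to\mathbb R^d$ and measurable $h,f\ge0$, it states that

$$\int h(\mathbf w)\,|\det\nabla\mathbf G(\mathbf w)|\,f(\mathbf G(\mathbf w))\,d\mathbf w=\int f(\mathbf a)\sum_{\mathbf w:\,\mathbf G(\mathbf w)=\mathbf a}h(\mathbf w)\,d\mathbf a.\tag{16}$$

We also use Theorem 1.1 of Livshyts et al. (2015), which sharpens a result of Rudelson and Vershynin. If $\boldsymbol\xi$ has independent coordinates with densities at most $B$, then each of its $d$-dimensional orthogonal projections has density at most $(\sqrt2B)^d$. Equivalently, for vectors $\mathbf z_t$ spanning $\mathbb R^d$,

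$$\sum_t\xi_t\mathbf z_t\ \text{ has density at most }\ (\sqrt2B)^d\det\Big(\sum_t\mathbf z_t\otimes\mathbf z_t\Big)^{-1/2}.\tag{17}$$

Let $\sigma(s)=(1+e^{-s})^{-1}$. We prove the upper bound in a more general form, which is needed in Appendix B.

**Lemma 6** *Let $u\in C^2(\mathbb R)$ satisfy $\inf u'>0$, and put $p=\sigma(u)$ and $\nu=p(1-p)$. There is an absolute constant $C_0$ such that every spanning design satisfies*

$$S_p\le C_0^d\,V\big(\nu\,(u'+|u''|/u')^2\big).$$

**Proof** *Step 1: a random likelihood.* Put $\ell(r)=0$ for $r\le0$. For $r>0$ write $z=e^{-r}$ and put $\ell(r)=-\log(3z^2-2z^3)$. Then, for $r>0$,

$$\ell'(r)=\frac{6(1-z)}{3-2z}\in(0,2),\qquad\ell''(r)=\frac{6z}{(3-2z)^2}\in(0,6).$$

In particular, $\ell'$ is Lipschitz on $\mathbb R$. Let $Z$ have distribution function $F=(\sigma+\sigma^2+\sigma^3)/3$, so that $\sigma'/3\le F'\le2\sigma'$. We claim that

$$\mathbb E\,e^{-\ell(Z-s)}=\sigma(s).\tag{18}$$

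Indeed, $e^{-\ell}$ is the survival function of $E+E'$, where $E$ and $E'$ are independent exponentials of rates $2$ and $3$. The left side of (18) is therefore $\mathbb EF(s+E+E')$. This is the unique bounded solution $\psi$ of $(1-\partial_s/2)(1-\partial_s/3)\psi=F$. Using $\sigma'=\sigma(1-\sigma)$, one checks that $\sigma$ solves this equation.

Take independent copies $Z_t$ of $Z$. For fixed $y^T$ put

$$r_t=Z_t-y_tu(v_t),\qquad\mathcal L(\mathbf w)=\sum_t\ell(r_t).$$

By (18), $P_p(y^T|\mathbf w)=\mathbb Ee^{-\mathcal L(\mathbf w)}$. Hence $S_p\le\sum_{y^T}\mathbb E\sup_{\mathbf w}e^{-\mathcal L(\mathbf w)}$.

*Step 2: critical points.* Let $\mathbf a=\sum_ta_ty_t\mathbf x_t$, where the $a_t$ are independent uniform variables on $(0,1)$, independent of $Z^T$. This vector has a density. Since $\ell(r)\ge2r-\log3$ and $\inf u'>0$, there is a finite $B$, depending on $Z^T$ but not on $\mathbf w$, such that

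$$\sum_ta_t|v_t|\le\langle\mathbf a|\mathbf w\rangle+B(1+\mathcal L(\mathbf w)).$$

Consequently, for $\eta>0$,

$$\mathcal L(\mathbf w)+\eta\langle\mathbf a|\mathbf w\rangle\ge(1-\eta B)\mathcal L(\mathbf w)-\eta B+\eta\sum_ta_t|v_t| .$$

For $\eta B<1$ the left side therefore has a minimizer $\mathbf w_\eta$, and $\nabla\mathcal L(\mathbf w_\eta)=-\eta\mathbf a$. The same inequality shows that $\mathcal L(\mathbf w_\eta)\to\inf\mathcal L$ as $\eta\to0$.

Let $f_\eta$ be the density of $-\eta\mathbf a$, which depends on $y^T$ but not on $Z^T$. Fatou's lemma and (16) give

$$S_p\le\liminf_{\eta\to0}\int\mathbb E_{\mathbf w}\Big[|\det\nabla^2\mathcal L(\mathbf w)|\,f_\eta(\nabla\mathcal L(\mathbf w))\Big]d\mathbf w.\tag{19}$$

Here $\mathbb E_{\mathbf w}$ refers to the law of $(y^T,Z^T)$ with density $\prod_te^{-\ell(r_t)}F'(Z_t)$. By (18) this is a probability law, and under it the pairs $(y_t,Z_t)$ are independent.

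*Step 3: the integrand.* Fix $\mathbf w$. Write $\nu_t=\nu(v_t)$ and $\mathcal A=\{t:r_t>0\}$. Since $|(\log\sigma')'|\le1$ and $\sigma'(\pm u)=\nu$, the joint density of $(y_t,r_t)$ at $r>0$ lies between

$$\nu_tz^3(3-2z)/3\qquad\text{and}\qquad2\nu_tz(3-2z).$$

For each label, the mass of $\{r_t>0\}$ therefore lies in $[\nu_t/6,4\nu_t]$. Dividing by $\ell''$ shows that, in the variable $\xi_t=\ell'(r_t)$, the joint density is at most $9\nu_t$. Thus $t\in\mathcal A$ has probability at most $8\nu_t$. Moreover, given $(y^T,\mathcal A)$, the variables $\xi_t$, $t\in\mathcal A$, are independent with densities at most $54$.

Let $D_{\mathcal A}$ denote the determinant (9) restricted to $\mathcal A$, and put $h=6((u')^2+|u''|)$. Differentiation and the Cauchy–Binet formula give

$$\nabla\mathcal L=-\sum_{t\in\mathcal A}\xi_ty_tu'(v_t)\mathbf x_t,\qquad|\det\nabla^2\mathcal L|\le D_{\mathcal A}(h).$$

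If the features indexed by $\mathcal A$ do not span, the determinant vanishes. Otherwise we use (17) and $\int f_\eta=1$. Given $(y^T,\mathcal A)$, the expectation in (19) is at most

$$(54\sqrt2)^d\frac{D_{\mathcal A}(h)}{\sqrt{D_{\mathcal A}((u')^2)}}\le(54\sqrt2)^d\sqrt{D_{\mathcal A}\big(h^2/(u')^2\big)},$$

by Cauchy–Schwarz in (9). Independence gives $\mathbb E_{\mathbf w}D_{\mathcal A}(f)\le D(8\nu f)$ for every $f\ge0$. Jensen's inequality finishes the proof. ■

Under (H), the weight in Lemma 6 is at most $Ce^{-\varphi_p/3}$, by (4) and (5). So (11) gives $S_p\le C^dV_p$.

**Lower Bound.** Let $E_t$ be independent standard exponentials, and define

$$\xi_t(s)=\begin{cases}-\big(E_t+\log(1-p(s))\big)_+,&y_t=1,\\ \big(E_t+\log p(s)\big)_+,&y_t=-1,\end{cases}\qquad\mathbf G(\mathbf w)=\sum_t\xi_t(v_t)\mathbf x_t .$$

Each $\xi_t$ is nondecreasing, so $\mathbf G$ is the gradient of a convex function. Its fibers are convex, and each contains at most one point at which $\det\nabla\mathbf G>0$. By (16), $\int\det\nabla\mathbf G\,f(\mathbf G)\,d\mathbf w\le1$ for every probability density $f$. We take $f=f_\varepsilon$, the centered Gaussian density with covariance $\varepsilon\mathbf I_d$. Multiplying by $\sup_{\mathbf w}P_p(y^T|\mathbf w)$ and summing over $y^T$ gives

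$$S_p\ge\int\mathbb E\big[\det\nabla\mathbf G(\mathbf w)\,f_\varepsilon(\mathbf G(\mathbf w))\big]d\mathbf w,\tag{20}$$

where the labels now have law $P_p(\cdot|\mathbf w)$.

Write $\nu_t=\nu_p(v_t)$. The variables $\xi_t=\xi_t(v_t)$ are independent, and $P(\xi_t>z)=P(\xi_t<-z)=\nu_te^{-z}$ for $z\ge0$. When $\xi_t\ne0$, its derivative is at least $p'(v_t)\ge c\nu_t$. By Cauchy–Binet, the expectation in (20) is at least

$$c^d\sum_{|I|=d}(\det X_I)^2\Big(\prod_{t\in I}\nu_t^2\Big)\,\mathbb E\big[f_\varepsilon(\mathbf G)\,\big|\,\xi_t\ne0\text{ for all }t\in I\big].\tag{21}$$

Under this conditioning, each $\xi_t$ is a Laplace variable or a mixture of one with an atom at zero. So $\mathbf G$ has a nonnegative characteristic function. Its covariance is at most

$$\Sigma_I=4\mathbf B+2\sum_{t\in I}\mathbf x_t\otimes\mathbf x_t,\qquad\text{where }\mathbf B=\sum_t\nu_t\,\mathbf x_t\otimes\mathbf x_t .$$

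The conditional expectation in (21) is the value at zero of the convolution of the law of $\mathbf G$ with $f_\varepsilon$. By Fourier inversion, it is the maximum of that density. The maximum of a density is at least the exponential of minus its entropy, and the Gaussian maximizes entropy for a given covariance. The conditional expectation is therefore at least $(2\pi e)^{-d/2}\det(\Sigma_I+\varepsilon\mathbf I_d)^{-1/2}$.

Since $\langle\mathbf x_t|\mathbf B^{-1}\mathbf x_t\rangle\le1/\nu_t$, Hadamard's inequality gives

$$\det\Sigma_I=4^d\det\mathbf B\cdot\det\big(\mathbf I_d+\tfrac12X_I\mathbf B^{-1}X_I^{\top}\big)\le4^dD(\nu_p)\prod_{t\in I}\nu_t^{-1}.$$

Let $\varepsilon\downarrow0$. Monotone convergence and Cauchy–Schwarz yield

$$S_p\ge c^d\int\frac{D(\nu_p^{5/2})}{\sqrt{D(\nu_p)}}\,d\mathbf w\ge c^d\,\frac{V(\nu_p^{5/2})^2}{V(\nu_p)} .$$

By (5) and (11), this is at least $c^dV_p$ with a smaller $c$. Lemma 1 is proved. ■

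## Appendix B. Proof of Theorem 3

For symmetric links we write $\mathcal I_p(k)=[-a_p(k),a_p(k)]$.

**Upper Bound.** If $L=d$, Theorem 2 applies. Suppose that $L=\log(eT/d)$, and put $a=a_p(L)$ and $\delta=e^{-L}$. If the design does not span, we run the argument below in its span, with the same $L$.

We steepen $p$ outside $[-a,a]$. Given $N>0$, define an odd $C^2$ function $\chi$ as follows. It vanishes on $[0,a]$. It then equals $(s/a-1)^3/(2-s/a)$ until it reaches the value $N$. From that point it continues as its second-order Taylor polynomial. Then $\chi$ is nondecreasing, $|\chi|\ge N$ outside $[-2a,2a]$, and

$$\chi'+|\chi''|\le C(1+|\chi|)^3$$

uniformly in $N$. On the rational piece this follows from $1/(2-s/a)\le C(1+\chi)$. On the polynomial piece it follows because $\chi''$ and $(\chi')^2-2\chi''\chi$ are constant.

Let $\tilde p=\sigma(u+\chi)$. It equals $p$ on $[-a,a]$. Elsewhere $u$ and $\chi$ have the same sign, so $|\tilde p-p|\le\min\{p,1-p\}\le\delta$. Therefore

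$$P_p(y^T|\mathbf w)\le\sum_{z^T\in\{-1,1\}^T}P_{\tilde p}(z^T|\mathbf w)\prod_t\big(\mathbb 1\{y_t=z_t\}+\delta\big).$$

Taking suprema and summing over $y^T$ gives $S_p\le(1+2\delta)^TS_{\tilde p}\le e^dS_{\tilde p}$.

We have $\tilde p(1-\tilde p)\le4\nu_pe^{-|\chi|}$. By (4), the weight in Lemma 6 for $\tilde p$ is at most

$$C\nu_p(u')^2e^{-|\chi|}(1+|\chi|)^6\le Ce^{-\varphi_p/3}\big(\mathbb 1_{[-2a,2a]}+e^{-N/2}\big).$$

Letting $N\to\infty$, dominated convergence gives $S_p\le C^dV(e^{-\varphi_p/3}\mathbb 1_{[-2a,2a]})$.

For $|s|\le2a$ we have $\varphi_p(s/3)\le L$. So (6) and (8) give $\varphi_q(s/(3\lambda))\le1+\varphi_p(s)/3$. By (10), $S_p\le(C\lambda)^dV_q$, and Lemma 1 proves the upper bound.

**Lower Bound.** Since the gap is nonnegative, we may assume that $\lambda$ exceeds a large constant. Choose $k\in[1,L]$ with $a_p(k)=\lambda a_q(k)$. By (6), $\lambda\le Ck$. Put

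$$h=\Big\lfloor\frac k{2\log\lambda}\Big\rfloor,\qquad m=\Big\lfloor\frac{\lambda h}k\Big\rfloor,\qquad\alpha=a_q(k),\qquad A=m\alpha .$$

For large $\lambda$ we have

$$2\le h+1\le k\le d,\qquad c\lambda/\log\lambda\le m\le\lambda,\qquad \lambda^{h+2}\le e^{k-1}\le T/d .$$

Also $A\le(h/k)a_p(k)$, so $\varphi_p\le h$ on $[0,A]$.

For $0\le j\le h$ we define a block in dimension $j+1$, with basis $\mathbf e_0,\dots,\mathbf e_j$. It consists of $M=m^{j+2}$ copies of $\mathbf e_0$ and the vectors

$$\mathbf e_i+(t/A)\mathbf e_0,\qquad1\le i\le j,\quad1\le t\le m .$$

Its length is $m^{j+2}+jm\le(j+1)T/d$.

A nonzero term of (9) that contains $\mathbf e_0$ must contain exactly one vector for each $i$. The square root of the sum of these terms has integral

$$\sqrt M\int g_p(s)\,\Phi_p(s)^j\,ds,\qquad\text{where }\ \Phi_p(s)=\int\Big(\sum_{t=1}^mg_p^2(z+ts/A)\Big)^{1/2}dz .$$

For $s\in[A/2,A]$ the points $ts/A$ are at least $1/2$ apart, so $\Phi_p(s)\ge cm$. Hence

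$$V_p\ge c^{j+1}e^{-h/2}A\sqrt M\,m^j=c^{j+1}e^{-h/2}\alpha\,m^{3j/2+2}.$$

For $q$, the unimodality of $g_q$ gives $\Phi_q(s)\le C\sqrt m\,(1+|s|/\alpha)$. By (6), $g_q(s)\le e^{-k|s|/(2\alpha)}$ for $|s|\ge\alpha$. Since $j\le k$, it follows that

$$\int g_q(s)(1+|s|/\alpha)^jds\le C^{j+1}\alpha .$$

There are at most $\binom{jm}{j+1}\le(em)^{j+1}$ terms without $\mathbf e_0$, and each adds at most $\|g_q\|_1^{j+1}$ to $V_q$. As $\alpha\ge a_q(1)$, we obtain $V_q\le C^{j+1}\alpha\,m^{j+1}$. Each block therefore satisfies

$$V_p/V_q\ge e^{-h/2}\big(c\sqrt m\big)^{j+1}.$$

Partition the $d$ coordinates into at most $2d/(h+1)$ groups of size at most $h+1$. Place one block on each group, and pad the design with zero vectors to length $T$. Both volumes factor over the blocks, so $V_p/V_q\ge(c\sqrt m)^d$. Lemma 1 and the bound $m\ge c\lambda/\log\lambda$ give the lower bound in (13). ■
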